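# How Many Samples Must Be Changed to Trap SGD at a Saddle? Exact Thresholds for Pathwise Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized stochastic gradient descent (SGD) and random reshuffling almost surely avoid strict saddles. We ask how far a typical sample sequence is from one for which avoidance fails. An adversary sees the initial point and the whole sequence, and changes as few entries as possible. For finite sums and step-sizes $c/k$, we show that order $\log\log k$ changes among the first $k$ entries are necessary to force convergence to a saddle. At a generic saddle they are also sufficient, from an open set of initial points. The exact constant is given by a polynomial equation in the unstable eigenvalues. For step-sizes $ck^{-p}$ with $1/2\le p<1$, the scale is $k^{1-p}/\log k$ and the constant is proportional to the sum of these eigenvalues. The lower bound needs no noise excitation and allows degenerate and non-isolated saddles. For SGD at a generic saddle, it is attained from every initial point from which the saddle can be reached at all. The proofs combine an anisotropic covering estimate with iterated rounding on Lyapunov–Perron graphs.

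## 1 Introduction

Stochastic methods miss strict saddles for two different reasons. Noise can push the iterates along an unstable direction [3, 12, 14]. Alternatively, the initial points attracted to a saddle can form a null set, as they do for deterministic methods [8, 9]. Qiu, Ma, Milzarek and Zhang [13] recently established the second mechanism for stochastic recursions. They fix the sample sequence, or *seed*, and place the trapped states on a Lipschitz graph determined by its entire future. An initial point that has a density and is independent of the seed misses this graph.

Changing one future sample moves the graph slightly. This suggests a quantitative question:

> How many entries of the seed must be changed to move the graph onto a given initial point?

Finitely many changes almost never suffice, since they produce only countably many null sets. An unbounded budget, however slowly it grows, produces uncountably many, and the argument of [13] no longer applies. We are not aware of earlier work on this question. Three lines of research are close to it.

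**Perturbed stochastic approximation.** The theorems in [3, 14] tolerate small adapted perturbations when the noise is exciting. They do not cover changes that use future samples. Shumailov et al. [15] showed that reordering data can disrupt training. Our concern is the least number of changes that forces convergence to a saddle.

**Data rates in control.** Stabilizing an equilibrium requires an information rate of at least the sum of its unstable eigenvalues [4, 10], and this information can be carried by the timing of rare symbols [11]. For $p<1$, our lower bound follows the volume-counting principle of that literature. Its coding schemes use a decoder that turns timing into a freely chosen control. Here there is no decoder: a changed sample acts directly, with a prescribed size and direction.

**Sparse series.** For a one-dimensional quadratic with additive noise, our question amounts to representing a number by a very sparse subseries. The classical model is Sylvester's greedy expansion into unit fractions. Kovač and Tao [6] represent open sets of vectors by simultaneous series with doubly exponential denominators. We need the optimal growth exponent, for a nonlinear problem in which every choice alters all the other terms.

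### 1.1 Results and contributions

Let $-\lambda_1\le\dots\le-\lambda_r<0$ be the negative Hessian eigenvalues at the saddle, and let $\Lambda=\sum_a\lambda_a$. Put $\sigma=1$ for SGD and $\sigma=2$ for random reshuffling (RR). For RR, one entry of the seed is the permutation of one epoch. Let $\rho\in(1,2)$ be the unique solution of
$$(\rho-1)\sum_{a=1}^r(\sigma+c\lambda_a)\rho^{a-1}=1.\tag{1}$$
The critical number of changes among the first $k$ entries is asymptotic to $\Theta\,\ell(k)$, as defined in Table 1.

| step-sizes | scale $\ell(k)$ | threshold $\Theta$ |
|---|---|---|
| $\alpha_k\sim ck^{-p}$, $\frac12\le p<1$ | $k^{1-p}/\log k$ | $c\Lambda/(p(1-p))$ |
| $\alpha_k\sim c/k$ | $\log\log k$ | $1/\log\rho$ |

*Table 1: The critical budget.*

- **Below the threshold, avoidance persists.** This holds for all modified seeds at once, however they depend on the initial point and on the future (Theorem 2.5).
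- **At the threshold, it fails.** At a generic saddle of any index, $(\Theta+o(1))\ell(k)$ changes suffice from an open set of initial points (Theorem 2.6).
- **For SGD, the cost is determined completely.** At a generic saddle, almost surely, either no sample sequence leads there or the cheapest one has rate exactly $\Theta$ (Corollary 5.1).

For example, if $p=r=1$ and $c\lambda_1=1$, then $\rho=3/2$ for SGD and $\rho=4/3$ for RR.

### 1.2 Notation and organization

We write $|\cdot|$ for the maximum norm and its operator norm, and $B_\delta$ for the closed $\delta$-ball about $0$. The constant $C$ may change from line to line. Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, and Sections 5 and 6 apply them. Two standard estimates are proved in the appendix.

## 2 Framework and theory

### 2.1 Recursion and edited seeds

Let $\Xi$ be a finite set and $\sigma\in\{1,2\}$. Fix $c>0$, $k_0\ge1$ and $p\in[\frac12,1]$, and put $\alpha_k=c(k+k_0)^{-p}$ and $t_k=\sum_{j<k}\alpha_j$. A seed $\boldsymbol\xi=(\xi^k)\in\Xi^{\mathbb N}$ drives the recursion
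$$z^{k+1}=T_{k,\xi^k}(z^k),\qquad T_{k,\xi}(z)=z-\alpha_kF(z)-\alpha_k^\sigma N(z,\alpha_k;\xi).\tag{2}$$
The next assumption is in force throughout.

**Assumption 2.1.** The maps $F$ and $N(\cdot,\cdot;\xi)$ are $C^1$. If $\sigma=1$, then $\sum_\xi N(z,0;\xi)=0$ for all $z$. Each $T_{k,\xi}$ is a bijection of $\mathbb R^d$ with a locally Lipschitz inverse.

**Definition 2.2 (Regular seeds).** A seed is *regular* if
$$\operatorname{disc}(k):=\max_{\xi}\sup_{l\ge\log^2k}\Big|\frac{\#\{k\le j<k+l:\xi^j=\xi\}}{l}-\frac1{\#\Xi}\Big|\longrightarrow0 .$$

A *random seed* has independent uniform entries. It is almost surely regular, by Hoeffding's inequality and the Borel–Cantelli lemma. Given a second seed $\tilde{\boldsymbol\xi}$, an *edit* is an index at which the two differ. We write $\operatorname{ed}(k)$ for the number of edits before $k$.

**Definition 2.3 (Saddles).** A *saddle* is a zero $z^*$ of $F$ such that $H=\mathrm DF(z^*)$ is diagonalizable over $\mathbb R$ and has a negative eigenvalue. Its threshold $\Theta(z^*)$ is computed from the negative eigenvalues of $H$ by Table 1. The saddle is *generic* if:

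- $H$ is invertible and $\lambda_1>\dots>\lambda_r$;
- for some $\xi_+,\xi_-\in\Xi$, the vector $N(z^*,0;\xi_+)-N(z^*,0;\xi_-)$ has a nonzero coordinate along each of the $r$ unstable eigenvectors.

### 2.2 Main results

We begin with a local statement, proved in Section 3.

**Theorem 2.4 (Cheaply trapped states are null).** Let $\boldsymbol\xi$ be regular, $z^*$ a saddle, and $0<\theta<\Theta(z^*)$. There is a neighborhood $\mathcal U$ of $z^*$ such that, for infinitely many $K$, the following set is Lebesgue null: the states $z^K$ for which some seed $\tilde{\boldsymbol\xi}$ and its orbit satisfy
$$\operatorname{ed}(k)\le\theta\ell(k)\quad\text{and}\quad z^k\in\mathcal U\qquad\text{for all }k\ge K.$$

**Theorem 2.5 (Avoidance below the threshold).** For every regular seed, Lebesgue-almost every $z^0$ has the following property. If any seed $\tilde{\boldsymbol\xi}$ drives the orbit of $z^0$ to any saddle $z^*$, then
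$$\limsup_{k\to\infty}\ \operatorname{ed}(k)/\ell(k)\ \ge\ \Theta(z^*).$$

*Proof.* For each rational $\theta>0$, cover the saddles with $\Theta>\theta$ by the interiors of countably many neighborhoods from Theorem 2.4. If the conclusion fails for $z^0$, choose a rational $\theta$ between the limit superior and $\Theta(z^*)$. Then $z^K$ belongs to one of the resulting countably many null sets, for some $K$. There are finitely many possible compositions of the first $K$ maps, and each has a locally Lipschitz inverse. Hence $z^0$ lies in a countable union of null sets. ∎

We say that $(z^0,\boldsymbol\xi)$ can be *trapped at the threshold* if some $\tilde{\boldsymbol\xi}$ drives $z^0$ to $z^*$ with $\operatorname{ed}(k)/\ell(k)\to\Theta(z^*)$, and all but finitely many of its edits replace $\xi_+$ by $\xi_-$.

**Theorem 2.6 (Trapping at the threshold).** Let $z^*$ be a generic saddle.

(a) There is a deterministic open ball such that, for each $z^0$ in it and almost every random seed, $(z^0,\boldsymbol\xi)$ can be trapped at the threshold.

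(b) Let $\sigma=1$, and suppose that some seed drives $z^0$ to $z^*$. Then $(z^0,\boldsymbol\xi)$ can be trapped at the threshold for every regular $\boldsymbol\xi$.

## 3 Proof of Theorem 2.4

For $p<1$, it is enough to count edit patterns. For $p=1$, this loses the constant, because the last few edits carry a fixed proportion of the information. We therefore record those edits only coarsely, each at its own resolution.

### 3.1 Linearization

Choose affine coordinates in which $z^*=0$ and $H$ is diagonal, with first entries $-\lambda_1,\dots,-\lambda_r$. Write $z=(u,x)$ with $u\in\mathbb R^r$. We consider perturbed maps
$$\tilde T_k=T_{k,\xi^k}+w_k\alpha_k^\sigma E_k(\cdot,\alpha_k),\qquad |w_k|\le1,\tag{3}$$
where $E_k$ is a difference of two of the maps $N(\cdot,\cdot;\xi)$. Edited seeds are a special case.

Put $b(\xi)=N(0,0;\xi)$ and $\Gamma(\xi)=\mathrm D_zN(0,0;\xi)$ if $\sigma=1$, and $b=0$, $\Gamma=0$ if $\sigma=2$. On $B_1$,
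$$\begin{aligned}\tilde T_j(z)&=z-\alpha_j\big[b(\xi^j)+O(|z|+\alpha_j+|w_j|)\big],\\ \mathrm D\tilde T_j(z)&=\mathrm{Id}-\alpha_j\big[H+\Gamma(\xi^j)+O(|w_j|)+o(1)\big],\end{aligned}\tag{4}$$
where $o(1)\to0$ as $|z|+1/j\to0$. Both $b$ and $\Gamma$ have mean zero, so their sums over $i$ consecutive indices starting at $k$ are $O(\log^2k+i\operatorname{disc}(k))$. Since $\alpha_j$ decreases, summation by parts gives
$$\Big|\sum_{j=k}^{l-1}\alpha_jb(\xi^j)\Big|+\Big|\sum_{j=k}^{l-1}\alpha_j\Gamma(\xi^j)\Big|\le C\alpha_k\log^2k+C\operatorname{disc}(k)(t_l-t_k).\tag{5}$$

**Lemma 3.1.** Let $t_l-t_k\ge0$ stay bounded, and put $\varpi=1/k+\sum_{j=k}^{l-1}|w_j|\alpha_j$. The following limits are uniform.

(a) $\tilde T_{l-1}\circ\dots\circ\tilde T_k(z)\to0$ as $\varpi+|z|\to0$.

(b) If each $M_j$ is an average of $\mathrm D\tilde T_j$ over points of $B_\delta$, then $M_{l-1}\cdots M_k-e^{-(t_l-t_k)H}\to0$ as $\varpi+\delta\to0$.

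The proof is in Appendix A.1. Given $W>0$, let $K_i=\min\{k:t_k\ge iW\}$. We call $[K_i,K_{i+1})$ *window $i$*, and write $\Phi_i$ for the composition of the maps (3) over it.

### 3.2 A covering estimate

Let $e^{W\lambda_r}\ge5$ and $M=e^{-WH}$.

**Lemma 3.2.** Let $I<J$. Let the numbers $\varepsilon_i>0$ satisfy $\varepsilon_{i+1}=e^{W\kappa_i}\varepsilon_i$ with $\kappa_i\ge\lambda_r$ for $I\le i<J$, and $\varepsilon_i=\varepsilon_J$ for $i\ge J$. Consider a family of bounded sequences $y_i=(u_i,x_i)$, $i\ge I$, with the same $x_I$. Suppose that the difference of any two satisfies
$$|\Delta y_{i+1}-M\Delta y_i|\le|\Delta y_i|+\varepsilon_i.\tag{6}$$
Then the set of their values $u_I$ has outer measure at most
$$3^{rJ}\prod_{a=1}^r\Big[\varepsilon_J\exp\Big(-W\sum_{i=I}^{J-1}\min\{\kappa_i,\lambda_a\}\Big)\Big].$$

*Proof.* Put $D_i=\max\{|\Delta u_i|,\varepsilon_i\}$. If $|\Delta x_i|\le D_i$, then (6) gives
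$$|\Delta x_{i+1}|\le3D_i,\qquad|\Delta u_{i+1}|\ge5|\Delta u_i|-2D_i.$$
For $i<J$ we also have $\varepsilon_{i+1}\ge5\varepsilon_i$, so $D_{i+1}\ge3D_i$. By induction, $|\Delta x_i|\le D_i$ for $I\le i\le J$. If $|\Delta u_J|>\varepsilon_J$, the same inequalities make $|\Delta u_i|$ grow by a factor of at least $3$ at every later step, which contradicts boundedness. Thus the values $u_J$ have diameter at most $\varepsilon_J$.

Let $i<J$, and take a subfamily whose values $u_{i+1}$ have diameter at most $\varepsilon_{i+1}$. Within it $3D_i\le\varepsilon_{i+1}$, so the $a$-th coordinate satisfies
$$|\Delta u_i^a|\le e^{-W\lambda_a}(\varepsilon_{i+1}+2D_i)\le2e^{W(\kappa_i-\lambda_a)}\varepsilon_i.$$
The subfamily therefore splits into at most $\prod_a3e^{W(\kappa_i-\lambda_a)_+}$ parts whose values $u_i$ have diameter at most $\varepsilon_i$. Iterate down to $i=I$, multiply the number of parts by $\varepsilon_I^r$, and use $(\kappa-\lambda)_+-\kappa=-\min\{\kappa,\lambda\}$. ∎

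### 3.3 Counting edited seeds

The window length $W$ will be fixed below, depending only on $\theta$, the eigenvalues, $\sigma$, $c$ and $p$. Call an edited seed and its orbit *admissible* if $\operatorname{ed}(k)\le\theta\ell(k)$ and $z^k\in B_\delta$ for all $k\ge K_I$.

The ratios $K_{i+1}/K_i$ are bounded and $\alpha_k\ell(k)\to0$. Hence Lemma 3.1 gives $\delta>0$ such that, for all large $I$, every admissible seed satisfies $|\mathrm D\Phi_i-M|\le1$ on $B_\delta$ for $i\ge I$. Consequently, the sequences $y_i=z^{K_i}$ of two admissible orbits satisfy (6) whenever their window maps differ by at most $\varepsilon_i$ on $B_\delta$.

Fix such an $I$ and take $\mathcal U=B_\delta$. Constants may now depend on $W$ and $I$. The admissible states $y_I$ with a prescribed finite part of the seed form a compact set, being a projection of a closed subset of $B_\delta\times\Xi^{\mathbb N}$. We may therefore bound their measure slice by slice in $x_I$.

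First prescribe all edits before $K_J$. Take $\kappa_i=\lambda_1$ and $\varepsilon_J=2\delta(1+|M|)$, so that (6) is automatic for $i\ge J$. By Lemma 3.2, the corresponding states have measure at most
$$C\,3^{rJ}e^{-W\Lambda J}.\tag{7}$$

**The case $p<1$.** With $k=K_J$ and $m=\lfloor\theta\ell(k)\rfloor$, the number of edit patterns is at most
$$(ek\,\#\Xi/m)^m=\exp\big((1+o(1))\theta pk^{1-p}\big)=\exp\big((1+o(1))(\theta/\Theta)W\Lambda J\big).$$
Choose $W$ so that also $(1-\theta/\Theta)W\Lambda>r\log3$. The product of this count with (7) tends to zero as $J\to\infty$, which proves the theorem in this case.

**The case $p=1$.** Here $K_i\asymp e^{iW/c}$. By (7), the countably many seeds with finitely many edits contribute a null set. For any other admissible seed, let $n_1\le n_2\le\cdots$ be the windows of its successive edits from $K_I$ on, and let $S_m=n_1+\dots+n_m$.

Put $\mu_a=\sigma+c\lambda_a$. Let $\mu'$ be obtained from $\mu$ by lowering $\mu_r$ by $\gamma\in(0,1)$, and let $\rho'>1$ solve $(\rho'-1)\sum_a\mu_a'(\rho')^{a-1}=1$. Take $\gamma$ so small that $\theta<1/\log\rho'$, and $W$ so large that also $\gamma W/c>r\log3$.

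**Claim.** Outside a null set of states $y_I$, every admissible seed with infinitely many edits satisfies
$$\sum_{a=1}^r\mu_a'n_{m+a}\le S_m\qquad\text{for all large }m.\tag{8}$$

*Step 1: changing and moving an edit.* One edit in window $i$ changes $\Phi_i$ by $O(\alpha_{K_i}^\sigma)$ on $B_\delta$. Indeed, the orbits involved stay in $B_1$ by Lemma 3.1, and there each step is $\mathrm{Id}+O(\alpha_j)$ in $C^1$.

The *type* of an edit is the pair formed by the old and new letters. Suppose that an edit is moved from $k$ to $k'>k$ in the same window and keeps its type. Put $h=t_{k'}-t_k$. Applied at $k$, the edit creates a displacement $\alpha_k^\sigma E(z,\alpha_k)$, which changes by $O(h\alpha_k^\sigma)$ up to time $k'+1$. Applied at $k'$, it creates $\alpha_{k'}^\sigma E(z',\alpha_{k'})$, where $z'=z+O(h)$ and $\alpha_{k'}=\alpha_k(1+O(h))$. So the move changes $\Phi_i$ by $O(h\alpha_{K_i}^\sigma)$.

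Two increasing tuples of edits can be compared by such moves without collisions: move each tuple to the coordinatewise minimum, leftmost edit first.

*Step 2: a fixed list of windows.* Fix $m$ and $n_1,\dots,n_{m+r}$, with $J=n_{m+r}$ large. The first $m$ edits can be chosen in at most $C^me^{WS_m/c}$ ways. Fix them, together with the types of the next $r$ edits. Set
$$\varepsilon_J=Je^{-\sigma WJ/c},\qquad\kappa_i=\lambda_{a(i)},\qquad a(i)=\min\{a\ge1:n_{m+a}>i\}.$$
A window $i\ge J$ contains $O(\log i)$ edits. By Step 1, any two admissible maps $\Phi_i$ there differ by at most $\varepsilon_J$.

For each $a$ with $n_{m+a}<J$, locate the time of edit $m+a$ only up to a small constant multiple of $\varepsilon_{n_{m+a}}e^{\sigma Wn_{m+a}/c}$. By Step 1, seeds in the same class then have window maps within $\varepsilon_i$ of each other for every $i$. Since $\varepsilon_n\le Je^{-\sigma Wn/c}$ for $n\le J$, the number of classes is at most
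$$\prod_{a=1}^r\big[CJe^{-\sigma Wn_{m+a}/c}/\varepsilon_{n_{m+a}}\big].$$
Now $\min\{\kappa_i,\lambda_a\}$ equals $\lambda_a$ for $i<n_{m+a}$ and $\kappa_i$ otherwise. Lemma 3.2 thus bounds the measure for one class by
$$C\,3^{rJ}\prod_{a=1}^r\varepsilon_{n_{m+a}}e^{-W\lambda_an_{m+a}}.$$
Multiplying the three bounds, the states with this list of windows have measure at most
$$C^{m+1}J^r3^{rJ}\exp\Big(\frac Wc\Big(S_m-\sum_a\mu_an_{m+a}\Big)\Big).$$

*Step 3: summation.* Admissibility gives $m=O(\log J)$, so there are $e^{O(\log^2J)}$ lists ending in $J$. Those that violate the inequality in (8) account for measure at most $e^{O(\log^2J)}3^{rJ}e^{-\gamma WJ/c}$. This is summable in $J$, and the Borel–Cantelli lemma proves the claim.

It remains to show that (8) contradicts admissibility. With $\mu'_{r+1}=0$, it reads
$$\sum_{a=1}^r(\mu_a'-\mu_{a+1}')S_{m+a}\le(1+\mu_1')S_m.$$
The coefficients are nonnegative, and the sequence $(\rho')^m$ satisfies this relation with equality. Hence $s_m=S_m/(\rho')^m$ satisfies $\sum_a\pi_as_{m+a}\le s_m$ for a probability vector $\pi$. The quantity $\sum_a\pi_a(s_m+\dots+s_{m+a-1})$ is therefore eventually nonincreasing, and it dominates $s_m$. So $n_m\le S_m=O((\rho')^m)$.

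The $m$-th edit thus occurs at an index $k$ with $\log\log k\le m\log\rho'+O(1)$. Since $\theta\log\rho'<1$, this contradicts $\operatorname{ed}(k)\le\theta\log\log k$ for large $m$. ∎

## 4 Proof of Theorem 2.6

An edit disturbs all unstable coordinates at once, so they cannot be corrected separately. We instead keep $r$ edits at continuously adjustable times. We round the oldest to an available index, and compensate by adjusting the others and adding one new edit. Preserving the constraints exactly while variables become integral is the principle of Beck–Fiala rounding [2].

Use the coordinates of Section 3.1 and windows of length $W=1$. In (3), take $E_k=E:=N(\cdot,\cdot;\xi_+)-N(\cdot,\cdot;\xi_-)$. Rescale the coordinates so that the first $r$ entries of $E(0,0)$ equal $1$. Call the weights $w$ *integral* if every nonzero $w_k$ is either $1$ with $\xi^k=\xi_+$, or $-1$ with $\xi^k=\xi_-$. Integral weights describe an edited seed. Finally, set
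$$\nu_a=\lambda_a,\quad\mathcal L(\tau)=\tfrac p{1-p}\log\tau\quad(p<1),\qquad\quad\nu_a=\lambda_a+\tfrac\sigma c,\quad\mathcal L(\tau)=\tfrac\tau c\quad(p=1).$$
Then $\log(1/\alpha_k)\sim\mathcal L(t_k)$ and $\sigma\log(\alpha_k/\alpha_{k+1})=(\nu_a-\lambda_a+o(1))\alpha_k$.

### 4.1 The graph as a function of the edits

We use the following form of the classical Lyapunov–Perron construction, proved in Appendix A.2.

**Lemma 4.1.** Let $M$ be diagonal with positive entries different from $1$, and let $P^-$ project onto the coordinates whose entries are below $1$. There are $\eta_0,C_0>0$ and $\vartheta\in(0,1)$ with the following property. Suppose that, for $i\ge I$, the maps $R_i$ are $\eta_0$-Lipschitz on $B_\delta$ and
$$|R_i(0)|\le\gamma_i,\qquad\vartheta\gamma_i\le\gamma_{i+1}\le\gamma_i\le\delta/C_0.$$
If $\zeta=P^-\zeta$ and $|\zeta|\le\gamma_I$, then exactly one sequence in $B_\delta$ satisfies $y_{i+1}=My_i+R_i(y_i)$ and $P^-y_I=\zeta$. It obeys $|y_i|\le C_0\gamma_i$. It depends continuously on $(\zeta,(R_i))$ for termwise convergence.

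Every null sequence $(\beta_j)$ is dominated by a null sequence with the required ratios, namely $\gamma_i=\max_j\vartheta^{(i-j)_+}\beta_j$.

Fix a null sequence $\beta_i\ge\alpha_{K_i}^{1/2}$. A *datum* consists of a large integer $I$, a vector $\zeta\in\mathbb R^{d-r}$ with $|\zeta|\le\beta_I$, and weights $(w_k)_{k\ge K_I}$ in $[-1,1]$ such that $\sum|w_k|\alpha_k\le\beta_i$ over each window $i\ge I$. Write $K=K_I$. In Sections 4.1 and 4.2, $o(1)$ tends to zero as the smallest time index in the formula tends to infinity, *uniformly over all data*.

By Lemma 3.1, Lemma 4.1 applies to the window maps with $M=e^{-H}$ and a radius $\delta$ independent of $(\beta_i)$. Each datum therefore determines an orbit of (3) with
$$z^K=(U(\zeta,w),\zeta),\qquad z^k=o(1).$$
The map $U$ is continuous in the product topology. Our task is to solve $U(\zeta,w)=u$ with very sparse integral weights.

By regularity, we can choose *sites* $q_1<q_2<\cdots$ with $\xi^{q_i}=\xi_+$ and $\log^3q_i\le q_{i+1}-q_i\le2\log^3q_i$. If $q,q'$ are consecutive sites and $\tau=(1-s)t_q+st_{q'}$ with $s\in[0,1]$, let $\mathbf 1[\tau]$ have weight $1-s$ at $q$ and $s$ at $q'$. Call $w$ *sparse* if its part after window $I$ is a sum of terms $\mathbf 1[\tau_j]$ whose times are at least $I+3$ and at least $2$ apart. For large $I$, this part automatically satisfies the bounds required of a datum.

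**Lemma 4.2 (Exact comparison).** Let two data share $I$ and $\zeta$, and let $w'-w$ have finite support. There are a matrix $P=\mathrm{Id}+o(1)$ and numbers $\phi_a(k)>0$, continuous in $w'$, such that
$$P\big(U(\zeta,w)-U(\zeta,w')\big)=\Big(\sum_k(w_k'-w_k)\phi_a(k)\Big)_{a\le r}.\tag{9}$$
For bounded $t_k-t_K$,
$$\phi_a(k)=\alpha_K^\sigma\big(e^{-\nu_a(t_k-t_K)}+o(1)\big).\tag{10}$$
If $w,w'$ are sparse, the piecewise affine function $\phi_a[\tau]=\sum_k\mathbf 1[\tau]_k\,\phi_a(k)$ satisfies, for $\tau\ge I+2$,
$$\tfrac{d}{d\tau}\log\phi_a[\tau]=-\nu_a+o(1)\qquad(\tau\to\infty).\tag{11}$$

*Proof.* Let $z,z'$ be the two orbits. Let $M_k$ be the average of the derivative of the $w$-map over the segment from $z^k$ to $z'^k$. The difference $\Delta^k=z'^k-z^k$ satisfies exactly
$$\Delta^{k+1}=M_k\Delta^k+(w_k'-w_k)\alpha_k^\sigma E(z'^k,\alpha_k).$$

Consider the adjoint recursion $v_{k+1}=M_k^{-\top}v_k$. By Lemma 3.1, its matrix over one window is $e^H+o(1)$. Represent directions near the basis vector $e_a$ as $e_a+y$ with $y_a=0$. The induced map is $y\mapsto e^{H+\lambda_a\mathrm{Id}}y+R_i(y)$, where $R_i=o(1)$ in $C^1(B_1)$. Since $-\lambda_a$ is a simple eigenvalue, Lemma 4.1 applies on $\{y_a=0\}$ with boundary value $0$.

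We obtain an adjoint solution $v_k^a=c_k^a(e_a+o(1))$, continuous in $w'$, whose $a$-th coordinate $c_k^a$ satisfies $c_K^a=1$. Over bounded times, $c_l^a/c_k^a=e^{-\lambda_a(t_l-t_k)}+o(1)$. In particular, $c_k^a>0$ and $v_k^a\to0$. Put
$$\phi_a(k)=\alpha_k^\sigma\langle v_{k+1}^a,E(z'^k,\alpha_k)\rangle=\alpha_k^\sigma c^a_{k+1}(1+o(1)).$$
This gives positivity and (10). Summing the increments of $\langle v_k^a,\Delta^k\rangle$ gives (9), where row $a$ of $P$ consists of the first $r$ entries of $v_K^a$.

For (11), take consecutive sites $q,q'$ and put $h=t_{q'}-t_q\asymp\alpha_q\log^3q$. The weights vanish strictly between them, so (4) and (5) yield
$$z'^{q'}-z'^q=o(h),\qquad v_{q'+1}^a=(\mathrm{Id}+hH+o(h))v_{q+1}^a.$$
Also $\alpha_{q'}-\alpha_q=o(h)$. The inner product defining $\phi_a$ is thus multiplied by $1-\lambda_ah+o(h)$. Including the factor $\alpha_k^\sigma$ gives $\phi_a(q')/\phi_a(q)=1-\nu_ah+o(h)$, which proves (11). ∎

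### 4.2 Rounding one edit

Choose a nonincreasing function $\eta(\tau)\to0$ with two properties. First, the error in (11) is at most $\eta(\tau)$ on $[\tau-1,\infty)$. Second, each subinterval of $[\tau-1,\tau+1]$ of length $e^{-(1-\eta(\tau))\mathcal L(\tau)}$ contains the time of a site. The second property is available because site times near $t_q$ are $O(\alpha_q\log^3q)$ apart.

**Lemma 4.3 (Rounding).** There are $C_1$ and $\Delta_0\ge6$ such that the following holds for large $I$. Let $w=w^\circ+\sum_{a\le r}\mathbf 1[\tau_a]$ be the weights of a sparse datum. Suppose that $\tau_1\ge I+4$, and that $\tau_1$ exceeds all times in $w^\circ$ by at least $3$. Let $\tau_{r+1}$ and $\Delta\ge\Delta_0$ be such that the gaps $\Delta_a=\tau_{a+1}-\tau_a$, $a\le r$, lie in $[\Delta,2^{r+1}\Delta]$ and satisfy
$$\sum_{a=1}^r\nu_a\Delta_a\le(1-\eta(\tau_1))\mathcal L(\tau_1).\tag{12}$$
Then there are sparse weights $w'=w^\circ+\sum_{a\le r+1}\mathbf 1[\tau_a']$ with $U(\zeta,w')=U(\zeta,w)$, such that $\tau_1'$ is the time of a site and
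$$|\tau_a'-\tau_a|\le C_1(1+\eta(\tau_1)\Delta)\qquad\text{for all }a.$$

*Proof.* Write $\eta=\eta(\tau_1)$ and $\omega=A(1+\eta\Delta)$, where $A\ge1$ is a large constant. Once $A$ is fixed, large $\Delta_0$ and $I$ make $\omega/\Delta$ as small as we wish. Define $\delta_{r+1}=1$ and $\delta_a=e^{-\nu_a\Delta_a}\delta_{a+1}$. For parameters $|y_a|\le a\omega$, set
$$\tau_a'=\tau_a+(-1)^{r-a}\delta_ae^{y_a}\quad(a\le r),\qquad\tau_{r+1}'=\tau_{r+1}-y_{r+1}/\nu_r.$$
The first $r$ times move by at most $1$ and the last by at most $\Delta/2$, so $w'$ is sparse. By (12), $\delta_1\ge e^{-(1-\eta)\mathcal L(\tau_1)}$. We can therefore fix $y_1\in[0,1]$ so that $\tau_1'$ is the time of a site.

By (9), it remains to solve the $r$ equations $\sum_{b=1}^{r+1}X_{ab}=0$ for $y_2,\dots,y_{r+1}$, where
$$X_{ab}=\phi_a[\tau_b']-\phi_a[\tau_b]\quad(b\le r),\qquad X_{a,r+1}=\phi_a[\tau_{r+1}'].$$
These terms are continuous in $y$. By (11), $X_{ab}$ has sign $(-1)^{r+1-b}$, and
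$$\log|X_{ab}|=\log\phi_a[\tau_1]+Q_{ab}+y_b+O(1+\eta\Delta),\qquad Q_{ab}=\log\delta_b-\nu_a(\tau_b-\tau_1).$$
For $b=r+1$, the term $y_b$ must be replaced by $\nu_ay_b/\nu_r$, which changes nothing when $a=r$. The implied constant does not depend on $A$.

We have $Q_{a,b+1}-Q_{ab}=(\nu_b-\nu_a)\Delta_b$. Since $\nu_1>\dots>\nu_r$, row $a$ of $Q$ is maximal exactly at $b=a$ and $b=a+1$. Its other entries are smaller by at least a fixed multiple of $\Delta$.

Take $A$ large and then $\omega/\Delta$ small. On the face $y_{a+1}=(a+1)\omega$ we have $y_{a+1}-y_a\ge\omega$, so $|X_{a,a+1}|$ exceeds the sum of the other $|X_{ab}|$. On the opposite face, $|X_{aa}|$ does. These two terms have opposite signs.

The Poincaré–Miranda theorem [7] states that a continuous map from an $r$-dimensional box to $\mathbb R^r$ has a zero if its $a$-th component has opposite signs on the $a$-th pair of faces, for every $a$. It provides the required solution. ∎

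### 4.3 Iterating at the critical rate

Let $d_1$ be large, and let $\epsilon_j$ decrease slowly to $0$. Define target gaps by
$$d_j=\max\{d_1,(1-\epsilon_j)\mathcal L(j)/\Lambda\}\quad(p<1),\qquad d_{j+1}=(\rho-\epsilon_j)d_j\quad(p=1).$$
We require $\epsilon_j\le1/4$ in the first case and $\epsilon_j\le(\rho-1)/2$ in the second. Then $d_j\le d_{j+1}\le2d_j$.

**Proposition 4.4.** One can choose $d_1$ and $(\epsilon_j)$ so that the following holds for all large $I$. Consider a datum with weights $w=w^\circ+\sum_{a\le r}\mathbf 1[\tau_a]$, where $w^\circ$ is integral and supported in window $I$. Suppose that $\tau_1\ge I+5$ and $|\tau_{a+1}-\tau_a-d_a|\le1$ for $a<r$. Then $U(\zeta,w)=U(\zeta,w^\infty)$ for some sparse integral $w^\infty$ with $\operatorname{ed}(k)\sim\Theta\ell(k)$.

*Proof.* At stage $j$, the times $\tau_1,\dots,\tau_{j-1}$ are fixed at sites and $\tau_j,\dots,\tau_{j+r-1}$ are adjustable. Put $\tau_{j+r}=\tau_{j+r-1}+d_{j+r-1}$, and apply Lemma 4.3 with $\Delta=d_j/2$. We check its hypotheses by induction.

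Gap $i$ is altered only at stages $i-r+1,\dots,i+1$. As long as $\tau_j\ge I+j$, it therefore stays within $\varsigma_id_i$ of $d_i$, where
$$\varsigma_i=C\big(1/d_i+\eta(I+(i-r)_+)\big).$$
For large $d_1$ and $I$ we have $\varsigma_i\le1/2$. This preserves $\tau_j\ge I+j$ and gives the required bounds on the gaps. Moreover, $\varsigma_i\to0$ uniformly in $I$ and in the choice of $(\epsilon_j)$. The terms $o(1)$ below, taken as $j\to\infty$, are uniform in the same sense.

It remains to check (12). If $p<1$, its left side is at most $(1+o(1))(1-\epsilon_{j+r})\mathcal L(j)$, and its right side is at least $(1-o(1))\mathcal L(j)$. If $p=1$, equation (1) bounds its left side by
$$(1+o(1))\,d_j\sum_a\nu_a\rho^{a-1}=(1+o(1))\frac{d_j}{c(\rho-1)},$$
while
$$\mathcal L(\tau_j)\ge\frac1c\sum_{i<j}(1-\varsigma_i)d_i\ge(1-o(1))\frac\rho{\rho-\epsilon_{j-1}}\cdot\frac{d_j}{c(\rho-1)}.$$
In both cases, if $\epsilon_j\to0$ slowly enough, then (12) holds for all $j\ge j_0$, with $j_0$ independent of $I$. For $j<j_0$ it holds once $I$ is large.

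The weights converge termwise to integral weights $w^\infty$, and $U$ keeps its value by continuity. The final times satisfy $\tau_j\sim\sum_{i<j}d_i$. If $p<1$, this gives $\tau_j\sim\frac p{(1-p)\Lambda}j\log j$, and $t_k\sim ck^{1-p}/(1-p)$. If $p=1$, it gives $\log\tau_j\sim j\log\rho$, and $t_k\sim c\log k$. Counting the $\tau_j$ below $t_k$ yields $\operatorname{ed}(k)\sim\Theta\ell(k)$ in both cases. ∎

### 4.4 Completion of the proof

Let $\mathbf v(s)=(e^{-\nu_as})_{a\le r}$ and $V(s_1,\dots,s_r)=\sum_b\mathbf v(s_b)$. A nontrivial real exponential sum with $r$ distinct exponents has at most $r-1$ zeros. Hence the vectors $\mathbf v(s_b)$ form a basis, and $\mathrm DV$ is invertible, whenever the $s_b$ are distinct.

Put $s_a^0=6+d_1+\dots+d_{a-1}$ and $V^0=V(s^0)$. For some $\varrho>0$, the map $V$ sends a neighborhood of $s^0$ within $\{|s-s^0|\le1/2\}$ homeomorphically onto $V^0+B_{2\varrho}$. By (9) and (10), uniformly on this neighborhood as $I\to\infty$,
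$$\alpha_K^{-\sigma}\Big[U(\zeta,w^\circ)-U\Big(\zeta,w^\circ+\sum_b\mathbf 1[t_K+s_b]\Big)\Big]=V(s)+o(1).$$
By Brouwer's theorem, the left side takes every value in $V^0+B_\varrho$ when $I$ is large. Together with Proposition 4.4, this gives the following criterion. The state $z^K=(u,\zeta)$ can be trapped at the threshold if some datum with integral weights $w^\circ$, supported in window $I$, satisfies
$$|R(w^\circ)|<\varrho,\qquad R(w^\circ):=\alpha_K^{-\sigma}\big(U(\zeta,w^\circ)-u\big)-V^0.\tag{13}$$

**Part (a).** With $w^\circ=0$ and $|\zeta|<\beta_I$, condition (13) defines a nonempty open set of states $z^K$. Its preimage under the first $K$ maps contains a ball with rational center and radius. There are countably many such balls, so one of them works for a set of seeds of positive outer probability.

Fix $z^0$ in that ball. The seeds for which $z^0$ can be trapped at the threshold form a projection of a Borel set, and hence a measurable set for the completed product measure. This set has positive probability and is invariant under finitely many changes. By Kolmogorov's zero–one law, it has probability one.

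**Part (b).** Follow the given convergent orbit until time $K_I$, at the cost of finitely many edits. Its states $(u_I,\zeta_I)$ tend to zero, and so does $U(\zeta_I,0)$. We may therefore choose the null sequence $(\beta_i)$ from the outset so that, for large $I$,
$$\beta_I\ge|\zeta_I|+|u_I-U(\zeta_I,0)|^{1/2}.$$
Since $\sigma=1$, we have $R(0)=O(\beta_I^2/\alpha_K)$.

By (9) and (10), adding an edit of sign $\pm$ at time $t_K+s$ changes $R$ by $\mp\mathbf v(s)+o(1)$. By regularity, every fixed subinterval of $(0,1)$ offers at least a constant multiple of $1/\alpha_K$ indices for edits of either sign.

Fix $r$ distinct numbers in $(0,1)$. Their vectors $\mathbf v(s)$ form a basis. So there is $c_0>0$ such that, whenever $\|R\|_2\ge1/c_0$, an edit of suitable sign near one of these times lowers $\|R\|_2$ by at least $c_0$. After $O(\beta_I^2/\alpha_K)$ edits we reach $\|R\|_2\le1/c_0$. For large $I$, these edits use a vanishing fraction of the available indices and respect the bound defining a datum.

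Finally, the additive group generated by $\{\mathbf v(s):0<s<1\}$ contains an open set, so it is $\mathbb R^r$. Finitely many finite signed sums of such vectors therefore form a $\varrho/2$-net of $\{\|R\|_2\le1/c_0\}$. Realize the appropriate sum by edits at unused indices close enough to the required times. This takes a bounded number of edits and gives (13) for large $I$. ∎

## 5 Application I: Stochastic gradient descent

Let $f=\frac1n\sum_if_i$, where each $f_i$ is $C^2$ with $\mathsf L$-Lipschitz gradient, and let $\alpha_0<1/\mathsf L$. SGD has the form (2) with $\sigma=1$, $F=\nabla f$ and $N(z,\alpha;i)=\nabla f_i(z)-\nabla f(z)$. Each update is the identity minus a contraction, so Assumption 2.1 holds. The saddles of Definition 2.3 are exactly the strict saddles of $f$.

**Corollary 5.1.** Let the indices be independent and uniform, and let $z^0$ be independent of them with a density. Almost surely, the following statements hold for every strict saddle $z^*$.

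(i) Every index sequence that drives $z^0$ to $z^*$ has $\limsup\operatorname{ed}(k)/\ell(k)\ge\Theta(z^*)$.

(ii) Suppose that $\nabla^2f(z^*)$ is invertible with simple negative eigenvalues, and that some $\nabla f_i(z^*)-\nabla f_j(z^*)$ is orthogonal to none of their eigenvectors. If any index sequence drives $z^0$ to $z^*$, then one does so with $\operatorname{ed}(k)/\ell(k)\to\Theta(z^*)$.

*Proof.* Apply Theorems 2.5 and 2.6(b). The exceptional pairs $(z^0,\boldsymbol\xi)$ for (i) form a projection of a Borel set, so Fubini's theorem applies. ∎

By Theorem 2.6(a), the initial points that can be driven to a saddle as in (ii) include an open set. The hypothesis of (ii) is compatible with noise that excites every direction, so such noise does not raise the threshold.

## 6 Application II: Random reshuffling

Assume in addition that each $f_i$ is $C^3$. Let epoch $k$ use the inner step-size $\alpha_k/n$, where now only $\alpha_0/n<1/\mathsf L$ is required, and let $\Xi$ be the set of permutations. An epoch is a composition of bi-Lipschitz maps. It has the form $z-\alpha G(z,\alpha;\pi)$, where $G$ is $C^2$ and $G(z,0;\pi)=\nabla f(z)$. Thus Assumption 2.1 holds with $\sigma=2$ and $N(z,\alpha;\pi)=\int_0^1\partial_\alpha G(z,s\alpha;\pi)\,ds$. Differentiation gives
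$$N(z,0;\pi)=-\frac1{n^2}\sum_{s<s'}\nabla^2f_{\pi_{s'}}(z)\nabla f_{\pi_s}(z).$$
This is the familiar order-dependent term of an epoch; see, e.g., [1]. Swapping adjacent examples $i,j$ changes it by $\pm n^{-2}(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i)$. Theorems 2.5 and 2.6(a) now give the following result.

**Corollary 6.1.** Statement (i) of Corollary 5.1 holds for RR, with $\operatorname{ed}(k)$ counting altered epochs. Conversely, let $z^*$ be a strict saddle whose Hessian is invertible with simple negative eigenvalues. Suppose that some $(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i)(z^*)$ is orthogonal to none of their eigenvectors. Then, from each point of an open ball, RR can almost surely be driven to $z^*$ with $\operatorname{ed}(k)\sim\Theta(z^*)\ell(k)$. All but finitely many of the alterations are single swaps of adjacent examples.

## 7 Conclusion

Pathwise saddle avoidance survives infinitely many adversarial changes of the seed, up to an explicit threshold that is exact at generic saddles. For $p<1$, the threshold depends on the unstable eigenvalues only through their sum. For $p=1$, it depends on the individual eigenvalues and distinguishes SGD from RR.

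The trapping result is an existence theorem: it uses the whole future seed and exact arithmetic. Our lower bound also covers interpolating saddles, singular Hessians and repeated unstable eigenvalues, but we do not claim that it is attained there.

## A Proofs of technical lemmas

### A.1 Proof of Lemma 3.1

While the orbit stays in $B_1$, (4) and (5) give $|z^j|\le o(1)+C\sum_{i=k}^{j-1}\alpha_i|z^i|$, where $o(1)\to0$ as $\varpi+|z|\to0$. Gronwall's inequality proves (a).

For (b), write $M_j=\mathrm{Id}-\alpha_jH_j$ and $X_j=M_{j-1}\cdots M_k$. The $H_j$ are bounded, so $(X_j)$ is bounded and has bounded total variation. By (4) and (5), the partial sums of $\alpha_j(H_j-H)$ tend to zero uniformly. Summation by parts then gives $X_j=\mathrm{Id}-\sum_{i=k}^{j-1}\alpha_iHX_i+o(1)$. The matrices $e^{-(t_j-t_k)H}$ satisfy the same relation, and Gronwall's inequality proves (b). ∎

### A.2 Proof of Lemma 4.1

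Put $P^+=\mathrm{Id}-P^-$, and choose $\vartheta\in(0,1)$ with $|MP^-|,|M^{-1}P^+|\le\vartheta^2$. By variation of constants, a sequence in $B_\delta$ solves the problem exactly when it is fixed by
$$(\mathcal Ty)_i=M^{i-I}\zeta+\sum_{j=I}^{i-1}M^{i-j-1}P^-R_j(y_j)-\sum_{j\ge i}M^{i-j-1}P^+R_j(y_j).$$
The kernels have norm at most $\vartheta^{2|i-j-1|}$, and $\gamma_j\le\vartheta^{-|i-j|}\gamma_i$. Set
$$A=\sum_{n\in\mathbb Z}\vartheta^{2|n-1|-|n|},\qquad\eta_0=\frac1{2A},\qquad C_0=2(1+A).$$
Then $\mathcal T$ is $\frac12$-Lipschitz in the supremum norm, which gives uniqueness. It preserves the closed set of sequences with $|y_i|\le C_0\gamma_i$, because $1+A(1+\eta_0C_0)=C_0$. This gives existence and the bound.

If the data converge termwise, every subsequential termwise limit of the solutions solves the limiting problem. Compactness of $B_\delta^{\mathbb N}$ and uniqueness then give continuity. ∎
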